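\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\hess}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}

\title{A short proof of the ordering error bound\\ for active preference learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logistic preference model fit to adaptively chosen comparisons induces an ordering of items. Bergström, Carlsson, Dubhashi and Johansson (2024) bound the error of this ordering in terms of the observed Fisher information. Their argument combines a self-normalized martingale inequality, comparisons between Hessians at different parameters, and a sum of tail bounds over all pairs of items. We give a short, self-contained proof with the same constants. One inverted pair forces a likelihood ratio to be exponentially large in the distance between the two items, while that ratio has mean one under every sampling strategy. The argument also removes the dependence on the norm of the true parameter and improves the dependence on the error threshold from inverse-linear to exponential. Since the original bound is itself random, its hypotheses must be placed inside the probability, and we show by example that this is necessary.
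\end{abstract}

\section{Introduction}
\label{sec:introduction}

When comparisons are costly, a learner may use earlier answers to decide which pair of items to present next. When items have attributes, it can also order items that it has never presented. A guarantee for such a learner has to allow for dependent observations and to cover all pairs, whether they were compared or not.

\citet[Theorem 1]{bergstrom2024} give such a guarantee for the maximum-likelihood estimate (MLE) of a logistic preference model, and base their sampling algorithm, GURO, on it. They first derive a concentration inequality for each predicted comparison. This involves expressing the estimation error through the score, comparing Hessians with a lemma of \citet{faury2020}, and applying an inequality of \citet{pena2004} to each coordinate of the normalized score. Two tail bounds per pair result, and these are summed as geometric series. Yet the theorem concerns only the ordering. Can it be proved without a concentration inequality for each pair?

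\paragraph{Contributions.}
We prove the theorem, with its original constants and for every sampling strategy, by bounding the log-likelihood gap between the MLE and the true parameter from both sides (Section~\ref{sec:analysis}). An inversion makes the gap large (Lemma~\ref{lm:inversion}), and a large gap makes an averaged likelihood ratio large (Lemma~\ref{lm:averaging}). Both estimates are deterministic and come from the same Taylor formula. The only probabilistic facts we need are Markov's inequality and that a likelihood ratio has mean one. The complete proof is in Appendix~\ref{app:proofs} and cites no other result. Appendix~\ref{app:comparison} relates our statement and proof to the original ones.

\section{Ordering items from adaptively chosen comparisons}
\label{sec:problem}

We use the setting of \citet{bergstrom2024}. Items $\cI=\{1,\dots,n\}$, $n\geq 2$, have attributes $x_i\in\bbR^d$ and distinct scores $\theta_*^\top x_i$, and are numbered by decreasing score. We call $z_{ij}:=x_i-x_j$, $i\neq j$, the \emph{difference vectors}. A parameter $\theta$ defines the comparison function $h_\theta(i,j)=\one[z_{ij}^\top\theta>0]$, and \emph{inverts} the pair $(i,j)$ if $h_\theta(i,j)\neq h_{\theta_*}(i,j)$. Its \emph{ordering error} is
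\begin{equation}\label{eq:risk}
R(\theta)=\frac{2}{n(n-1)}\sum_{i\neq j}\one[h_\theta(i,j)\neq h_{\theta_*}(i,j)]~.
\end{equation}
We let the sum run over ordered pairs. Counting each pair once, as in the normalized Kendall distance, can only decrease $R$, so our bounds cover both conventions.

In round $s=1,\dots,T$, the learner selects a pair $(i_s,j_s)$ using the history and, possibly, independent randomness. It may be restricted to a subset of the items. With $z_s:=z_{i_sj_s}$, it receives an answer $c_s\in\{0,1\}$ whose conditional law, given the history and the pair, is $p_{\theta_*}(\cdot\mid z_s)$, where
\[
p_\theta(1\mid z)=1-p_\theta(0\mid z)=\sigma(z^\top\theta),\qquad \sigma(u)=\frac{1}{1+e^{-u}}~.
\]

\section{Related work}
\label{sec:related}

\paragraph{Ordering with attributes:}
We know of no proof of the bound of \citet{bergstrom2024} other than theirs, and we keep their idea of letting the margin of a pair grow with its distance in the ordering. \citet{mukherjee2024} bound a ranking loss under a non-adaptive optimal design. \citet{zhao2026} give instance-dependent guarantees for a phased algorithm by means of fixed-design confidence intervals.

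\paragraph{Likelihood ratios:}
Averaging likelihood ratios over a prior is a classical device \citep{robbins1970}; see \citet{kirschner2025} and \citet{clerico2025} for recent accounts. Closest to our proof is the work of \citet{lee2024}, who use a uniform prior and a comparison of volumes, following \citet{blum1999} and \citet{foster2018}. Lemma~\ref{lm:averaging} is an elementary version of their argument. Their confidence ellipsoid is for a norm-constrained MLE and widens with the constraint, so it does not directly give the theorem. We add the observation that a lower bound on the observed information already confines the unconstrained MLE to a ball. For fixed designs, \citet{chardon2026} bound the log-likelihood gap without any such condition.

\paragraph{Self-concordance:}
The use of $|\ddot\sigma|\leq\dot\sigma$ to control the curvature of the logistic loss is due to \citet{bach2010}. Working on an ellipsoid and passing beyond it by convexity, as in Lemma~\ref{lm:inversion}, is also standard \citep{ostrovskii2021,chardon2024}. \citet{jun2021} avoid a dependence on $\|\theta_*\|_2$ for fixed designs through a burn-in condition, and suggest that this is possible for adaptive designs too. In our proof, the second-order term of the bound supplies such a condition.

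\section{Why are distant inversions unlikely?}
\label{sec:analysis}

The log-likelihood of the answers and its negative Hessian are
\[
L(\theta)=\sum_{s=1}^T\log p_\theta(c_s\mid z_s),\qquad
\hess_T(\theta)=\sum_{s=1}^T\dot\sigma(z_s^\top\theta)z_sz_s^\top~.
\]
In particular, $L$ is concave. Let $\theta_T$ maximize $L$ over $\bbR^d$, and write $\hess:=\hess_T(\theta_T)$, $\tilde\hess:=\hess/T$ and $\|z\|_V:=\sqrt{z^\top Vz}$. Fix margins $0<\Delta_{ij}<|\sigma(z_{ij}^\top\theta_*)-1/2|$ and set $\Delta_*:=\min_{i\neq j}\Delta_{ij}/|i-j|$, so that
\begin{equation}\label{eq:margin}
|i-j|\,\Delta_*<|\sigma(z_{ij}^\top\theta_*)-1/2|<1/2\qquad\text{for all } i\neq j~.
\end{equation}
The assumptions are those of \citet{bergstrom2024}, for fixed constants $S,Q,\lambda_0>0$.

\begin{assumption}\label{ass:theta}
$\|\theta_*\|_2\leq S$.
\end{assumption}
\begin{assumption}\label{ass:x}
$\|x_i\|_2\leq Q$ for every item $i$.
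\end{assumption}
\begin{assumption}\label{ass:rank}
The MLE $\theta_T$ exists, and all eigenvalues of $\hess_T(\theta_T)$ and $\hess_T(\theta_*)$ exceed $\lambda_0$.
\end{assumption}

Assumption~\ref{ass:rank} describes an event, which we denote by $\cA$. It never has probability one, since the MLE does not exist when every answer agrees with the true ordering. On $\cA$, the first- and second-order terms of the original bound are
\[
\alpha_*:=\max_{i\neq j}\exp\Bigg(\frac{-\Delta_*^2T}{8dC_1\big(\dot\sigma(z_{ij}^\top\theta_T)\|z_{ij}\|_{\tilde\hess^{-1}}\big)^2}\Bigg),\qquad
\beta_*:=\max_{i\neq j}\exp\Bigg(\frac{-\Delta_*T}{dC_1\|z_{ij}\|^2_{\tilde\hess^{-1}}}\Bigg),
\]
where $C_1:=(3+2\log q)(1+2S)^2$ and $q:=1+4Q^2/\lambda_0$. We treat the two terms together by setting
\[
\gamma:=\max\{\alpha_*,\beta_*\}\in(0,1),\qquad \Lambda:=dC_1\log(1/\gamma)~.
\]
Taking logarithms in $\alpha_*,\beta_*\leq\gamma$ shows that every difference vector $z$ satisfies
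\begin{equation}\label{eq:widths}
\dot\sigma(z^\top\theta_T)\|z\|_{\hess^{-1}}\leq\frac{\Delta_*}{\sqrt{8\Lambda}},\qquad
\|z\|^2_{\hess^{-1}}\leq\frac{\Delta_*}{\Lambda}~.
\end{equation}
Finally, $\cG:=\cA\cap\{\alpha_*,\beta_*\leq\frac{1}{4dT}\}$ is the event on which the hypotheses of the original theorem hold.

Our first lemma says that the MLE can invert two distant items only by fitting the answers much better than the true parameter does.

\begin{lemma}[Inversion Lemma]\label{lm:inversion}
On $\cA$, if $\theta_T$ inverts a pair $(i,j)$ with $|i-j|=k$, then
\[
L(\theta_T)-L(\theta_*)\geq 2k\Lambda/3~.
\]
\end{lemma}

The likelihood ratio at $\theta_T$ need not have mean one, because $\theta_T$ is chosen after seeing the answers. The second lemma replaces it by an average that does.

\begin{lemma}[Averaging Lemma]\label{lm:averaging}
There is a random variable $M>0$ with $\E[M]=1$ such that, on $\cG$,
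\[
L(\theta_T)-L(\theta_*)\leq\log M+\Lambda/3~.
\]
\end{lemma}

Applying the two lemmas to the most distant inverted pair gives the theorem.

\begin{theorem}[Upper bound on the ordering error]\label{thm:main}
Let Assumptions~\ref{ass:theta} and~\ref{ass:x} hold, and fix any sampling strategy.

(i) For all $\epsilon\in(0,1)$ and $0<a,b\leq\frac{1}{4dT}$,
\begin{equation}\label{eq:main}
P\big(R(\theta_T)\geq\epsilon,\ \cA,\ \alpha_*\leq a,\ \beta_*\leq b\big)
\leq B_\epsilon(a,b):=\frac{4dT}{\epsilon n}\Big((a^{-1}-1)^{-1}+(b^{-1}-1)^{-1}\Big)~.
\end{equation}
The same probability is also at most $\max\{a,b\}^{d\lceil\epsilon n/4\rceil}$.

(ii) The bound holds at the observed values of $\alpha_*$ and $\beta_*$, in the sense that
\begin{equation}\label{eq:posthoc}
\E\left[\frac{\one[R(\theta_T)\geq\epsilon]}{B_\epsilon(\alpha_*,\beta_*)}\,;\ \cG\right]\leq1~,
\end{equation}
where $\E[\,\cdot\,;\cG]$ denotes integration over $\cG$.

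(iii) On $\cA$, if $\tilde\hess\succeq\nu I$ for some $\nu>0$, then $\alpha_*,\beta_*\leq\exp\big(-\nu\Delta_*^2T/(2dC_1Q^2)\big)$.
\end{theorem}

\citet{bergstrom2024} write their result as $P(R(\theta_T)\geq\epsilon)\leq B_\epsilon(\alpha_*,\beta_*)$ for $\alpha_*,\beta_*\leq\frac{1}{4dT}$. There, the left-hand side is a number, while the right-hand side and the hypotheses depend on the answers. Part (i) is their inequality with the hypotheses placed inside the probability. Part (ii) keeps the random right-hand side and implies \eqref{eq:main} for every $a$ and $b$. It is the notion of validity for data-dependent error levels studied by \citet{grunwald2024} and \citet{koning2023}. Proposition~\ref{prop:reading} in Appendix~\ref{app:comparison} shows that the inequality is false if it is instead read outcome by outcome, or conditionally on the hypotheses. Part (iii) is their claim of exponential decay, under the condition on $\tilde\hess$ that they give before their theorem.

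The proof uses only $C_1\geq3+2\log q$. The factor $(1+2S)^2$ in the exponents can therefore be deleted, along with Assumption~\ref{ass:theta}. The condition on $\hess_T(\theta_*)$ is not used either.

\section{Conclusion}
\label{sec:conclusion}

The ordering error bound follows from a lower and an upper estimate of one log-likelihood gap. The proof also shows what the two terms of the bound do. The second-order term keeps the curvature of the likelihood stable on an ellipsoid around the MLE, and the first-order term keeps the predicted comparisons stable on the same ellipsoid. Like the original result, ours evaluates the comparisons that were collected. It does not determine how quickly a particular strategy, such as GURO, reduces $\alpha_*$ and $\beta_*$.

\begin{thebibliography}{99}
\small

\bibitem[Bach(2010)]{bach2010}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

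\bibitem[Bergström et~al.(2024)]{bergstrom2024}
H.~Bergström, E.~Carlsson, D.~Dubhashi, and F.~D. Johansson. Active preference learning for ordering items in- and out-of-sample. In \emph{NeurIPS}, 2024. arXiv:2405.03059.

\bibitem[Blum and Kalai(1999)]{blum1999}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Chardon et~al.(2024)]{chardon2024}
H.~Chardon, M.~Lerasle, and J.~Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

\bibitem[Chardon et~al.(2026)]{chardon2026}
H.~Chardon, R.~Pathak, and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

\bibitem[Clerico et~al.(2025)]{clerico2025}
E.~Clerico, H.~Flynn, W.~Kot{\l}owski, and G.~Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

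\bibitem[de~la Peña et~al.(2004)]{pena2004}
V.~H. de~la Peña, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Faury et~al.(2020)]{faury2020}
L.~Faury, M.~Abeille, C.~Calauzènes, and O.~Fercoq. Improved optimistic algorithms for logistic bandits. In \emph{ICML}, 2020.

\bibitem[Foster et~al.(2018)]{foster2018}
D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: the importance of being improper. In \emph{COLT}, 2018.

\bibitem[Grünwald(2024)]{grunwald2024}
P.~Grünwald. Beyond Neyman--Pearson: e-values enable hypothesis testing with a data-driven alpha. \emph{PNAS}, 121, 2024. arXiv:2205.00901.

\bibitem[Jun et~al.(2021)]{jun2021}
K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In \emph{ICML}, 2021. arXiv:2011.11222.

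\bibitem[Kirschner et~al.(2025)]{kirschner2025}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Koning(2023)]{koning2023}
N.~W. Koning. Post-hoc $\alpha$ hypothesis testing and the post-hoc $p$-value. arXiv:2312.08040, 2023.

\bibitem[Lee et~al.(2024)]{lee2024}
J.~Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. In \emph{NeurIPS}, 2024. arXiv:2407.13977.

\bibitem[Mukherjee et~al.(2024)]{mukherjee2024}
S.~Mukherjee et~al. Optimal design for human preference elicitation. In \emph{NeurIPS}, 2024. arXiv:2404.13895.

\bibitem[Ostrovskii and Bach(2021)]{ostrovskii2021}
D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15:326--391, 2021.

\bibitem[Robbins(1970)]{robbins1970}
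H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem[Zhao and Jun(2026)]{zhao2026}
Y.~Zhao and K.-S. Jun. Towards optimality in active preference learning. arXiv:2602.01581, 2026.

\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$L$, $\theta_T$, $\hess$ & Log-likelihood, its maximizer, and $-\nabla^2L(\theta_T)$\\
$q$, $C_1$ & $q=1+4Q^2/\lambda_0$ and $C_1=(3+2\log q)(1+2S)^2$\\
$\gamma$, $\Lambda$ & $\gamma=\max\{\alpha_*,\beta_*\}$ and $\Lambda=dC_1\log(1/\gamma)$\\
$\cA$, $\cG$ & The event of Assumption~\ref{ass:rank}, and $\cG=\cA\cap\{\gamma\leq1/(4dT)\}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Lemmas~\ref{lm:inversion} and~\ref{lm:averaging} and Theorem~\ref{thm:main}}
\label{app:proofs}

On $\cA$ we have $\nabla L(\theta_T)=0$, so Taylor's formula gives, for every $v\in\bbR^d$,
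\begin{equation}\label{eq:taylor}
L(\theta_T)-L(\theta_T+v)=\int_0^1(1-t)\sum_{s=1}^T\dot\sigma\big(z_s^\top(\theta_T+tv)\big)(z_s^\top v)^2\,dt~.
\end{equation}

\subsection{Proof of Lemma~\ref{lm:inversion}}

\begin{proof}
Let $\cV:=\{v:\|v\|_{\hess}^2\leq2k\Lambda\}$. For $v\in\cV$ and any difference vector $z$, the Cauchy--Schwarz inequality, \eqref{eq:widths} and \eqref{eq:margin} give
\[
\dot\sigma(z^\top\theta_T)\,|z^\top v|\leq\tfrac12\sqrt{k}\,\Delta_*,\qquad
|z^\top v|\leq\sqrt{2k\Delta_*}<1~.
\]
Since $|(\log\dot\sigma)'|=|1-2\sigma|\leq1$, the second inequality implies
\begin{equation}\label{eq:stable}
e^{-t}\,\dot\sigma(z^\top\theta_T)\leq\dot\sigma\big(z^\top(\theta_T+tv)\big)\leq e^{t}\,\dot\sigma(z^\top\theta_T),\qquad 0\leq t\leq1~.
\end{equation}

\noindent{\bf Step 1. The true parameter lies outside $\theta_T+\cV$:}
Integrating the upper bound in \eqref{eq:stable} shows that, for $v\in\cV$,
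\[
\big|\sigma\big(z_{ij}^\top(\theta_T+v)\big)-\sigma(z_{ij}^\top\theta_T)\big|
\leq(e-1)\,\dot\sigma(z_{ij}^\top\theta_T)\,|z_{ij}^\top v|\leq k\Delta_*~.
\]
As $(i,j)$ is inverted, $1/2$ lies between $\sigma(z_{ij}^\top\theta_*)$ and $\sigma(z_{ij}^\top\theta_T)$. By \eqref{eq:margin}, these two numbers differ by more than $k\Delta_*$. Hence $\theta_*\notin\theta_T+\cV$.

\medskip
\noindent{\bf Step 2. The likelihood is low outside $\theta_T+\cV$:}
The segment from $\theta_T$ to $\theta_*$ therefore contains a point $\theta_T+v$ with $\|v\|_{\hess}^2=2k\Lambda$. The function $L$ is concave and maximal at $\theta_T$, so it is non-increasing along this segment. By \eqref{eq:taylor} and the lower bound in \eqref{eq:stable},
\[
L(\theta_T)-L(\theta_*)\geq L(\theta_T)-L(\theta_T+v)
\geq\|v\|_{\hess}^2\int_0^1(1-t)e^{-t}\,dt=\frac{2k\Lambda}{e}\geq\frac{2k\Lambda}{3}~.\qedhere
\]
\end{proof}

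\subsection{Proof of Lemma~\ref{lm:averaging}}

\begin{proof}
Let $r:=1/(Q\sqrt T)$, let $\mu$ be the uniform distribution on the Euclidean ball of radius $\sqrt{T/\lambda_0}+r$ around the origin, and define
\[
M:=\int e^{L(\theta)-L(\theta_*)}\,d\mu(\theta)
=\int\prod_{s=1}^T\frac{p_\theta(c_s\mid z_s)}{p_{\theta_*}(c_s\mid z_s)}\,d\mu(\theta)~.
\]
For fixed $\theta$, the $s$th factor has conditional mean $p_\theta(0\mid z_s)+p_\theta(1\mid z_s)=1$, given the history and the selected pair. The product thus has mean one, and so does $M$.

\medskip
\noindent{\bf Step 1. The MLE is bounded:}
Since $u^2\dot\sigma(u)=u^2/(2+2\cosh u)\leq1$, on $\cA$ we have
\[
\lambda_0\|\theta_T\|_2^2\leq\theta_T^\top\hess\,\theta_T=\sum_{s=1}^T(z_s^\top\theta_T)^2\,\dot\sigma(z_s^\top\theta_T)\leq T~.
\]
The ball of radius $r$ around $\theta_T$ is therefore contained in the support of $\mu$, and its $\mu$-measure is $(1+QT/\sqrt{\lambda_0})^{-d}\geq(2T\sqrt q)^{-d}$.

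\medskip
\noindent{\bf Step 2. The likelihood is high near the MLE:}
On this ball, $L\geq L(\theta_T)-1/2$, by \eqref{eq:taylor} with $\dot\sigma\leq1/4$ and $\|z_s\|_2\leq2Q$. Restricting the integral that defines $M$ to the ball gives
\[
L(\theta_T)-L(\theta_*)-\log M\leq\tfrac12+d\log(2T\sqrt q)\leq d\big(\log(4T)+\tfrac12\log q\big)~.
\]
On $\cG$ we have $1<\log(4T)\leq\log(1/\gamma)$, so the right-hand side is at most $d(1+\frac12\log q)\log(1/\gamma)$. This is at most $\Lambda/3$, because $C_1\geq3+2\log q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose that $\cG$ holds and $R(\theta_T)\geq\epsilon$. Let $k\geq1$ be the largest value of $|i-j|$ over the inverted pairs. At most $2k(n-1)$ ordered pairs satisfy $1\leq|i-j|\leq k$, so \eqref{eq:risk} gives $k\geq\epsilon n/4$. By Lemmas~\ref{lm:inversion} and~\ref{lm:averaging} and $C_1\geq3$,
\[
\log M\geq(2k-1)\Lambda/3\geq dk\log(1/\gamma)~.
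\]
Since $\gamma^{-(k-1)}\geq2^{k-1}\geq k$, it follows that
\begin{equation}\label{eq:chain}
M\geq\gamma^{-dk}\geq\frac{k}{\gamma}\geq\frac{\epsilon n}{4\gamma}\geq\frac{1}{B_\epsilon(\alpha_*,\beta_*)}~.
\end{equation}
Integrating \eqref{eq:chain} over $\cG\cap\{R(\theta_T)\geq\epsilon\}$ and using $\E[M]=1$ proves (ii). On the event in (i), \eqref{eq:chain} gives both $M\geq1/B_\epsilon(a,b)$ and $M\geq\max\{a,b\}^{-d\lceil\epsilon n/4\rceil}$, so (i) follows from Markov's inequality. For (iii), substitute $\|z_{ij}\|^2_{\tilde\hess^{-1}}\leq4Q^2/\nu$ and $\dot\sigma\leq1/4$ in the definitions of $\alpha_*$ and $\beta_*$, and use $\Delta_*<1/2$.
\end{proof}

\section{Comparison with the original statement and proof}
\label{app:comparison}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\paragraph{The statement.}
The inequality $P(R(\theta_T)\geq\epsilon)\leq B_\epsilon(\alpha_*,\beta_*)$ cannot be required for each outcome in $\cG$, nor conditionally on the bound being small.

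\begin{proposition}\label{prop:reading}
Let $\epsilon=1/3$ and $\cG':=\cG\cap\{B_\epsilon(\alpha_*,\beta_*)<1/10\}$. There is an instance with $n=3$ and $d=2$ such that, for every sufficiently large $T$ divisible by $6$,

(a) some strategy has $P(\cG')>0$ and $P(R(\theta_T)\geq\epsilon,\ \cA)\geq4/27>1/10$;

(b) some strategy has $P(\cG')>0$ and $P(R(\theta_T)\geq\epsilon\mid\cG')=1$.
\end{proposition}

\begin{proof}
Take $x_1=(1,1)$, $x_2=(0,1)$, $x_3=(0,0)$ and $\theta_*=(\log2,\log2)$, with $S=1$, $Q=\sqrt2$, $\lambda_0=1/2$, $\Delta_{ij}=|i-j|/8$ and $T=6m$. Both strategies query only $(1,2)$ and $(2,3)$, so each answer equals $1$ with probability $2/3$. Let $N_l$ be the number of queries of $(l,l+1)$, and $W_l$ the number of these answered by $1$. If $N_l\geq3$ and $0<W_l<N_l$ for $l=1,2$, then
\[
(\theta_T)_l=\log\frac{W_l}{N_l-W_l},\qquad
\hess=\operatorname{diag}\Big(\frac{W_l(N_l-W_l)}{N_l}\Big),\qquad
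\hess_T(\theta_*)=\operatorname{diag}\Big(\frac{2N_l}{9}\Big)~.
\]
All diagonal entries are at least $2/3$, so $\cA$ holds. If also $W_2=N_2/3$, then $(2,3)$ is inverted and $R(\theta_T)\geq1/3$. Call an outcome \emph{balanced} if $N_1=N_2=3m$ and $W_1,W_2\in\{m,2m\}$. Such an outcome has $\tilde\hess=I/9$, so it belongs to $\cG'$ for large $T$, by Theorem~\ref{thm:main}(iii).

For (a), query $(2,3)$ three times. If exactly one answer is $1$, spend the remaining budget on $(1,2)$. Otherwise, continue until $N_1=N_2=3m$. The first case has probability $2/9$, and in that case $0<W_1<N_1$ with probability at least $2/3$. This gives the lower bound $4/27$. The second case produces a balanced outcome with positive probability.

For (b), query $(2,3)$ for $3m$ rounds. If exactly $m$ answers are $1$, spend the remaining budget on $(1,2)$. Otherwise, keep querying $(2,3)$, which leaves the Hessian singular. A balanced outcome has positive probability, and $\cA$ implies that $(2,3)$ is inverted.
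\end{proof}

\paragraph{The proof.}
We neither use nor prove the pairwise concentration inequality of \citet[Lemma 1]{bergstrom2024}. This also avoids two steps of its proof that need repair. First, that proof uses $\E[e^{\lambda\xi}]\leq e^{\lambda^2\operatorname{Var}(\xi)}$ for a centered Bernoulli variable $\xi$ and all $\lambda>0$. For success probability $e^{-10}$ and $\lambda=20$, the left-hand side exceeds $e^9$, while the right-hand side is below $1.02$. Second, the Hessian comparison of \citet[Lemma 10]{faury2020} is stated for parameters of norm at most $S$, but is applied to the unconstrained MLE. Theorem~\ref{thm:main} shows that the ordering error bound and its constants do not depend on either step.

\end{document}
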